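# Metric Hedonic Games on the Line with Common and Private Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a metric hedonic game on the line, $n$ agents with real values split into at most $k$ coalitions and want to be close to the other members of their coalition. Jump equilibria are known to exist if all agents use the average distance, all use the maximum distance, or all use the same distance cutoff. We ask whether this is due to these particular cost functions or to the fact that the agents share them. Throughout, agents are happy in isolation.

If all agents average the same non-decreasing function of the distance, then a sorted jump equilibrium exists for every $k\le n$ and can be found with $O(kn^2)$ cost evaluations. The sorted equilibria with $k$ non-empty coalitions form a lattice. Both results hold more generally under three ordinal axioms.

In contrast, if every agent has its own cutoff threshold, then deciding whether any jump equilibrium exists is NP-complete for every fixed $k\ge2$, even if all thresholds are within a factor $1+\varepsilon$ of each other. For $k\geq 2$ and thresholds that depend on the value in a $\gamma$-Lipschitz way, existence is guaranteed exactly when $\gamma\le1$.

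## 1 Introduction

Consider a language school whose students choose among $k$ classes after a placement test. Everybody wants classmates with a similar score. The students need not agree on what "similar" means: one is bothered by a gap of ten points, another only by a gap of eleven. Is there still an assignment in which nobody wants to change class?

Without this disagreement, the setting is a metric hedonic game on the line, as studied by de la Haye, Lenzner, Soheil and Wunderlich [4]. Building on Milchtaich and Winter [6], they show that a stable partition into intervals exists for three cost functions, Average, Max and Cutoff. Their proof uses a property of these functions: if somebody wants to leave an interval, then so does an agent at its boundary. This property is fragile.

**Example 1.1.** Let every agent use the sum of the Cutoff costs with thresholds $1$ and $4$. Thus an agent pays $0$ for a member within distance $1$, pays $1$ for any other member within distance $4$, pays $2$ for the rest, and takes the average. Consider
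$$\{\{0\},\{2,2,4,9\}\}.$$
An agent with value $2$ has cost $1$ in both coalitions, so no boundary agent wants to move. However, the agent with value $4$ can lower its cost from $4/3$ to $1$. Moving it together with both agents of value $2$ gives the stable structure $\{\{0,2,2,4\},\{9\}\}$. ◁

This leads to our question: *does stability on the line come from the shape of the cost function, or from the agents' agreement on it?* We show that the block move in the example works for every shape, while an arbitrarily small disagreement can destroy all equilibria.

### 1.1 Model

**Agents and Coalition Structures.** The agents $[n]=\{1,\dots,n\}$ have values $v_1\le\dots\le v_n$ and distances $d(x,y)=|v_x-v_y|$. The words *left*, *right* and *between* refer to the order of the indices. A *coalition structure* partitions $[n]$ into $k\le n$ possibly empty coalitions. It is *sorted* if every coalition is an interval of indices. As in the algorithm of [4], agents of equal value may be separated.

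A sorted structure with $k$ non-empty coalitions is described by its *cut vector* $t$, where $0=t_0<t_1<\dots<t_k=n$ and $C_i=(t_{i-1},t_i]$. Cut vectors are compared componentwise.

**Cost Functions.** Agent $x$ has a cost $\operatorname{cost}(x,A)\ge0$ for every non-empty $A\subseteq[n]\setminus\{x\}$. If $x\in A$, we put $\operatorname{cost}(x,A)=\operatorname{cost}(x,A\setminus\{x\})$. Agents are *happy in isolation* (HIS), that is, $\operatorname{cost}(x,\emptyset)=0$. If isolation has infinite cost instead, the grand coalition is stable and existence is trivial [4].

For a non-decreasing $f\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $f(0)=0$, the *$f$-Average* cost is
$$\operatorname{cost}(x,A)=\frac1{|A|}\sum_{z\in A}f(d(x,z))\qquad(x\notin A).$$
Average is the case $f(d)=d$. Cutoff is the case where $f$ is the indicator of $d>\lambda$. The Max cost is $\max_{z\in A}d(x,z)$.

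In a *Private-Cutoff* game, each agent $x$ has its own threshold $\lambda_x>0$. Another agent $z$ is an *enemy* of $x$ if $d(x,z)>\lambda_x$, and a *friend* of $x$ otherwise. The cost of $x$ is the fraction of its enemies among the other members of its coalition. The thresholds are *$\gamma$-Lipschitz* if $|\lambda_x-\lambda_y|\le\gamma\, d(x,y)$ for all $x,y$.

**Stability Concept.** A coalition structure is a *jump equilibrium*, or just an *equilibrium*, if no agent has strictly lower cost in another of the $k$ coalitions, including the empty ones.

| Cost functions | Guarantee | Computation |
|---|---|---|
| Common $f$-Average, any $f$ | sorted equilibrium (T2.6) | $O(kn^2)$ cost evaluations |
| Private-Cutoff, $1$-Lipschitz | sorted equilibrium (T2.6) | $O(kn^2)$ cost evaluations |
| Private-Cutoff, $\gamma$-Lipschitz, $\gamma>1$ | none, for every $k\ge2$ (T3.4) | |
| Private-Cutoff, two thresholds | none, for $k=2$ (P3.5) | |
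| Private-Cutoff, threshold ratio $\le1+\varepsilon$ | none, for every $k\ge2$ (T3.4) | existence is NP-complete (T3.6) |

*Table 1: Result overview for the HIS setting. "None" means that some instance has no equilibrium, sorted or not.*

### 1.2 Related Work

Milchtaich and Winter [6] prove that sorted equilibria exist for the Average cost on the line. Their algorithm starts with $k-1$ singletons on the left and lets boundary agents jump leftwards one at a time. De la Haye et al. [4] extend it to a class of *monotone* cost functions, defined by three conditions. The third is the boundary property that fails in Example 1.1. They also suggest studying further costs, such as squared distances and nearest-neighbor costs. We keep the starting point and the leftward motion of this algorithm, but we do not need the boundary property.

In clustering, jump stability is called individual preference stability. Ahmadi et al. [2] give an algorithm for Average on the line and prove that existence is NP-hard to decide in general metrics. Aamand et al. [1] introduce other ways of aggregating distances. Mosenzon and Vakilian [7] obtain exact stability for the maximum and approximate stability for the median in every metric. In all these results, the agents aggregate distances in the same way. We are not aware of earlier results on private thresholds in this model.

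Two standard ideas enter our proofs. The lattice argument follows the pattern of monotone fixed-point arguments going back to Tarski [10]. Our counterexamples embed the familiar obstruction to Nash stability in hedonic games, in which one agent follows another who runs away; see [3].

### 1.3 Our Contribution

Table 1 lists the existence and complexity results. Section 2 proves that sorted equilibria exist and form a lattice under three axioms, only one of which relates different agents. To our knowledge, the lattice property is new even for Average. We also determine exactly for which $f$-Average costs the earlier algorithm is correct. For $f(d)=d^p$, this is the case if and only if $p\ge1$, whereas our theorem covers every $p>0$.

Section 3 treats disagreement. Two continuous, strictly increasing distance functions can be mixed without losing the guarantee of a *sorted* equilibrium only if they are proportional. With private thresholds, even unsorted equilibria can disappear. We find the exact Lipschitz constant at which this happens and prove NP-completeness.

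## 2 Common Cost Functions

### 2.1 Equilibrium Existence

**Definition 2.1.** The agents' costs are *coherent* if the following hold for all agents $x,y,z$ and non-empty sets $A,B$.

- **(C1) Betweenness.** If $A$ and $B$ are disjoint and do not contain $x$, then $\operatorname{cost}(x,A\cup B)$ lies weakly between $\operatorname{cost}(x,A)$ and $\operatorname{cost}(x,B)$.
- **(C2) Single-peakedness.** If $y$ lies between $x$ and $z$, then $\operatorname{cost}(x,\{y\})\le\operatorname{cost}(x,\{z\})$.
- **(C3) Agreement.** If $x<y<\min A$ or $\max A<y<x$, then $\operatorname{cost}(y,A)\le\operatorname{cost}(x,A)$.

Condition (C3) corresponds to the first monotonicity condition of [4]. Every Private-Cutoff game satisfies (C1) and (C2), so only (C3) can fail there.

**Lemma 2.2.** *Let $w\ge0$ satisfy $w(x,z)\ge\max\{w(x,y),w(y,z)\}$ whenever $y$ lies between $x$ and $z$. Let $\operatorname{cost}(x,A)$ be the mean, or a fixed quantile, of $(w(x,z))_{z\in A}$, with the same choice for all agents. Then the costs are coherent. This covers every common $f$-Average cost, Max, the median distance, and Private-Cutoff with $1$-Lipschitz thresholds.*

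*Proof.* Condition (C2) is the inequality $w(x,y)\le w(x,z)$, and (C3) follows from $w(y,z)\le w(x,z)$. Condition (C1) is clear for the mean. For $q\in(0,1]$, the $q$-quantile is the least $r$ such that at least a $q$-fraction of the entries are at most $r$. This fraction for $A\cup B$ is a convex combination of the fractions for $A$ and $B$, which gives (C1).

The hypothesis holds for $w=f\circ d$. For private thresholds, let $w(x,z)$ indicate that $z$ is an enemy of $x$. Clearly $w(x,y)\le w(x,z)$. If $w(y,z)=1$, then $d(x,z)>d(x,y)+\lambda_y\ge\lambda_x$, so $w(x,z)=1$. ∎

A symmetric $w$ with this property is a Robinson matrix [8], but we do not need symmetry. Until Theorem 2.7, all costs are assumed to be coherent.

**Lemma 2.3.** *Let $A$ and $B$ be non-empty sets on the same side of $x$.*

*(a) If all of $A$ lies between $x$ and $B$, then $\operatorname{cost}(x,A)\le\operatorname{cost}(x,A\cup B)\le\operatorname{cost}(x,B)$.*

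*(b) If $A$ and $B$ are intervals, and $B$ arises from $A$ by moving endpoints away from $x$, then $\operatorname{cost}(x,A)\le\operatorname{cost}(x,B)$.*

*Proof.* By (C1) and induction, the cost of a set lies between the costs of its cheapest and its most expensive member. In (a), condition (C2) therefore gives $\operatorname{cost}(x,A)\le\operatorname{cost}(x,B)$, and (C1) places the union between them. For (b), first move the far endpoint and then the near one, applying (a) each time. ∎

Given a cut vector $t$, an agent $y\in C_i$ *leans left* if $i>1$ and $\operatorname{cost}(y,C_i)>\operatorname{cost}(y,C_{i-1})$. *Leaning right* is defined symmetrically. By Lemma 2.3(a), the adjacent coalition is the cheapest one on each side. Hence $t$ is an equilibrium if and only if nobody leans.

The next lemma shows that a left-leaning agent is driven away by the members on its right, and that moving cuts rightwards cannot satisfy it unless a cut passes it.

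**Lemma 2.4.** *Suppose that $y\in C_i$ leans left at $t$.*

*(a) Then $y<t_i$ and $\operatorname{cost}(y,(y,t_i])>\operatorname{cost}(y,C_{i-1})$.*

*(b) Agent $y$ leans left at every cut vector $t'\ge t$ with $t'_{i-1}<y$.*

*Proof.* Put $\theta=\operatorname{cost}(y,C_{i-1})$. By Lemma 2.3(a), every non-empty subset of $(t_{i-1},y)$ costs $y$ at most $\theta$. If $(y,t_i]$ were empty or cost at most $\theta$, then (C1) and HIS would give $\operatorname{cost}(y,C_i)\le\theta$. This proves (a).

For (b), let $C'_1,\dots,C'_k$ be the coalitions of $t'$. Then $y\in C'_i$ and $C'_i\setminus\{y\}=F\cup G$, where
$$F=(t'_{i-1},t_i]\setminus\{y\},\qquad G=(t_i,t'_i].$$
The non-empty set $F$ arises from $C_i\setminus\{y\}$ by removing a set that is empty or costs at most $\theta$. So (C1) gives $\operatorname{cost}(y,F)>\theta$. If $G$ is non-empty, then $\operatorname{cost}(y,G)\ge\operatorname{cost}(y,(y,t_i])>\theta$. Thus $\operatorname{cost}(y,C'_i)>\theta$ by (C1). Finally, $\operatorname{cost}(y,C'_{i-1})\le\theta$ by Lemma 2.3(b). ∎

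Reflecting the line turns part (b) into the following statement.

> **(R)** If $x\in C'_i$ leans right at $t'$, then $x$ leans right at every cut vector $t\le t'$ with $x\le t_i$.

If $y\in C_i$ leans left, its *block move* replaces $t_{i-1}$ by $y$. That is, all agents in $(t_{i-1},y]$ pass to $C_{i-1}$, whether or not they would have jumped alone. The result is a cut vector by Lemma 2.4(a). The main point is that none of these agents wants to return.

**Lemma 2.5.** *If nobody leans right before a block move, then nobody leans right after it.*

*Proof.* Let $y\in C_i$ make the move. By (R), an agent who was not moved does not lean right afterwards.

Now let $x\in(t_{i-1},y]$. Its new coalition is $(t_{i-2},y]$, and the next coalition on the right is $D=(y,t_i]$. By (C3), Lemma 2.4(a), and (C3) again,
$$\operatorname{cost}(x,C_{i-1})\le\operatorname{cost}(y,C_{i-1})<\operatorname{cost}(y,D)\le\operatorname{cost}(x,D).$$
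The part $(t_{i-2},x)$ of the new coalition costs $x$ at most $\operatorname{cost}(x,C_{i-1})$ by Lemma 2.3(b). The part $(x,y]$ is empty or costs at most $\operatorname{cost}(x,D)$ by Lemma 2.3(a). By (C1), the new coalition costs $x$ at most $\operatorname{cost}(x,D)$. ∎

**Theorem 2.6.** *Every HIS instance with coherent costs has a sorted jump equilibrium with $k$ non-empty coalitions. It can be found with $O(kn^2)$ cost evaluations.*

*Proof.* Start with $t_i=i$ for $i<k$. Nobody leans right, since singletons have cost $0$ and $C_k$ has no right neighbor. Perform block moves as long as somebody leans left.

Each move increases a cut, and $i\le t_i\le n-k+i$ always holds. Hence there are at most $(k-1)(n-k)$ moves, and each is found with at most $2n$ evaluations. At the end nobody leans left, and by Lemma 2.5 nobody leans right. ∎

### 2.2 Properties of Equilibria

The outcome of the algorithm does not depend on the order of the moves. This yields a description of all sorted equilibria.

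**Theorem 2.7.** *In every HIS instance with coherent costs, the cut vectors that are jump equilibria form a lattice under the componentwise order. The algorithm of Theorem 2.6 returns its least element.*

*Proof.* Start block moves at any cut vector $u$ at which nobody leans right. As above, they end in an equilibrium. We claim that it is the least equilibrium above $u$.

Let $e$ be an equilibrium with $e\ge t$, where $t$ is the current vector, and let $y\in C_i$ lean left at $t$. Since $y$ does not lean at $e$, Lemma 2.4(b) forces $e_{i-1}\ge y$. So the vector after the move is still at most $e$, which proves the claim. Taking the smallest cut vector for $u$ gives the least equilibrium.

Now let $e,e'$ be equilibria and let $u$ be their componentwise maximum, which is a cut vector. Suppose that $x\in(u_{i-1},u_i]$ leans right at $u$, and say $u_i=e_i$. By (R), agent $x$ leans right at $e$, a contradiction. The claim therefore provides a least equilibrium above both $e$ and $e'$. A finite partial order with joins and a least element is a lattice. ∎

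Both theorems also hold for nearest-neighbor costs, although these violate (C1); see Appendix A. Next, we determine when block moves are needed. The algorithm of [4, 6] allows only moves in which $y$ is the left-most agent of its coalition.

**Proposition 2.8.** *For a common $f$-Average cost, that algorithm ends in an equilibrium on every HIS instance if and only if*
$$f(s)\,\bigl(f(r)-f(h)\bigr)\le f(r+h)\,\bigl(f(s+h)-f(h)\bigr)\quad\text{for all }r,s,h\ge0.\tag{1}$$
*For $f(d)=d^p$ with $p>0$, this holds if and only if $p\ge1$.*

The proof is in Appendix A.

## 3 Private Cost Functions

### 3.1 Equilibrium Existence

We first give a converse to Theorem 2.6 for sorted equilibria. Its proof is in Appendix B.

**Proposition 3.1.** *Let $f,g$ be continuous and strictly increasing with $f(0)=g(0)=0$. All HIS instances in which each agent uses $f$-Average or $g$-Average have a sorted equilibrium if and only if $g$ is a constant multiple of $f$.*

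From now on we consider Private-Cutoff games and rule out unsorted equilibria as well.

**Observation 3.2.** *The following hold in every equilibrium.*

*(i) An agent with at most $k-1$ enemies has cost $0$.*

*(ii) An agent who has a friend has cost less than $1$.*

*(iii) If $k=2$ and the enemy sets of $a$ and $b$ partition $[n]$, then $a$ and $b$ are in different coalitions.*

*Proof.* In (i), some coalition contains no enemy. In (ii), the agent can join its friend. For (iii), suppose that $a,b\in C$. Their costs sum to $|C|/(|C|-1)>1$. Their costs for the other coalition sum to at most $1$, so one of them can improve. ∎

To pass from two coalitions to $k$, let $I$ be an instance with two coalitions, a unique agent $e_0$ of largest value, and largest threshold $\Lambda$. The instance $I_k$ has $k$ coalitions and additional *tail agents* $e_1,\dots,e_{k-2}$. Agent $e_j$ has threshold $\Lambda+j$ and lies at distance $\Lambda+j$ to the right of $e_{j-1}$. Its only friend is $e_{j-1}$, and it is an enemy of every agent of $I$.

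**Lemma 3.3.** *Suppose that no equilibrium of $I_k$ puts an agent of $I$ together with a tail agent. Then $I_k$ has an equilibrium if and only if $I$ has one.*

*Proof.* In a coalition consisting of two or more tail agents, the left-most one has cost $1$, contrary to Observation 3.2(ii). So in an equilibrium of $I_k$ the tail agents are singletons, and the remaining two coalitions form an equilibrium of $I$.

Conversely, add the tail agents as singletons to an equilibrium of $I$. They have cost $0$, and an agent of $I$ would pay $1$ by joining one of them. ∎

**Theorem 3.4.** *Let $k\ge2$. All Private-Cutoff HIS instances with $k$ coalitions and $\gamma$-Lipschitz thresholds have a jump equilibrium if and only if $\gamma\le1$. For all $\gamma>1$ and $\varepsilon>0$, there is a counterexample with $k+4$ agents whose thresholds are within a factor $1+\varepsilon$ of each other.*

*Proof.* For $\gamma\le1$, apply Lemma 2.2 and Theorem 2.6. Otherwise, let $\eta=\min\{1,\gamma-1\}$ and $D\ge4$, and let $I$ be the following instance.

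| agent | $a$ | $a'$ | $x$ | $b'$ | $y$ | $b$ |
|---|---|---|---|---|---|---|
| value | $-D$ | $0$ | $1$ | $D$ | $D+1$ | $2D+3$ |
| threshold | $D+1$ | $D+1$ | $D-\eta$ | $D+3$ | $D+2-\eta$ | $D+3$ |
| enemies | $b',y,b$ | $b$ | $a,y,b$ | $a$ | $a,b$ | $a,a',x$ |

Comparing consecutive agents shows that the thresholds of $I_k$ are $(1+\eta)$-Lipschitz. Their ratios tend to $1$ as $D$ grows.

In an equilibrium of $I$, Observation 3.2 puts $a,a'$ in one coalition and $b,b'$ in the other. In either coalition, $x$ pays $2/3$ with $y$ and $1/2$ without $y$. Agent $y$ pays $1/3$ with $x$ and $1/2$ without $x$. So $x$ jumps if they are together, and $y$ jumps if they are apart. Hence $I$ has no equilibrium.

In an equilibrium of $I_k$, the agents $a',b'$ avoid the tail by Observation 3.2(i). By part (ii), an agent avoids the tail if all its friends do. This applies first to $x$, then to $y$, and then to $a$ and $b$. Lemma 3.3 completes the proof. ∎

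If the thresholds need not be close, two of them suffice; see Appendix B.

**Proposition 3.5.** *There is a Private-Cutoff HIS instance with $k=2$, ten agents and two distinct thresholds that has no jump equilibrium.*

### 3.2 Complexity of Equilibrium Existence

**Theorem 3.6.** *For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-complete to decide whether a Private-Cutoff HIS instance with $k$ coalitions has a jump equilibrium. This holds even if the values are distinct, all values and thresholds are polynomially bounded integers, and all thresholds are within a factor $1+\varepsilon$ of each other.*

The reduction uses *list instances*. Such an instance has two coalitions, two agents $a,b$, and two lists of agents $L=(\ell_1,\ell_2,\dots)$ and $R=(r_1,r_2,\dots)$. Each listed agent is an *anchor* or a *reader*. The enemy sets are as follows.

- The enemies of $a$ are $R\cup\{b\}$, and those of $b$ are $L\cup\{a\}$.
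- The only enemy of an anchor in $L$ is $b$. The only enemy of an anchor in $R$ is $a$.
- A reader has a *depth* $p\ge0$. Its enemies are $a$, $b$, and the first $p$ agents of the opposite list. We say that it *reads* these $p$ agents.

Each list ends with $W$ *padding anchors*, which nobody reads. We take $W=kn_0^2$, where $n_0$ is the number of non-padding agents plus $k-2$.

**Lemma 3.7.** *Every list instance $I$ can be realized on the line such that $I_k$ satisfies the restrictions of Theorem 3.6.*

*Proof.* Let $M$ be the length of the longer list and let $D\ge2M$ be an integer. Place $a$ at $-3D$, agent $\ell_i$ at $-D+i$, agent $r_j$ at $D-j$, and $b$ at $3D$. Then
$$d(\ell_i,r_j)=2D-i-j,\qquad d(\ell_i,a)=2D+i,\qquad d(\ell_i,b)=4D-i>2D+M,$$
and symmetrically for $r_j$.

Give $a$, $b$ and all anchors the threshold $2D+M$. Give a reader at position $i$ with depth $p$ the threshold $2D-i-p-1$. This threshold is at least $M$, so the reader has no enemy in its own list. The displayed distances give all other required relations.

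All thresholds of $I_k$ lie in $[2D-2M-1,\,2D+M+k]$. For fixed $k$ and $\varepsilon$, some $D=O(M)$ makes their ratios at most $1+\varepsilon$. ∎

Suppose that $a$ and $b$ are in different coalitions $A\ni a$ and $B\ni b$. The *home* of the agents in $L$ is $A$, and that of the agents in $R$ is $B$. Put $h(x)=1$ if $x$ is at home and $h(x)=-1$ otherwise. For a reader $x$, let $s(x)$ be the sum of $h$ over the agents it reads.

**Lemma 3.8.** *A coalition structure of a list instance is an equilibrium if and only if $a$ and $b$ are apart, all anchors are at home, and every reader $x$ obeys two rules:*

- *If $s(x)\ne0$, then $h(x)$ is the sign of $s(x)$.*
- *If $s(x)=0$, then the coalition of $x$ is strictly larger than the other one.*

*Moreover, $I_k$ has an equilibrium if and only if $I$ has one.*

*Proof.* The first two conditions are necessary by Observation 3.2, so assume that they hold. Then anchors have cost $0$. Each of $a,b$ pays at most $n_0/W<1/2$ and would pay at least $W/(W+n_0)>1/2$ after a jump. Only readers remain to be checked.

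A reader $x$ has between $1$ and $n_0$ enemies in each coalition. Not counting $x$, both coalitions have between $W$ and $W+n_0$ members. Since
$$\frac eW<\frac{e+1}{W+n_0}\qquad\text{for all }e\le n_0,$$
the reader strictly prefers a coalition with fewer enemies. The number of its enemies outside its home minus the number in its home is $s(x)$. This gives the first rule.

If $s(x)=0$, then $x$ has the same number $e\ge1$ of enemies in its own coalition $C$ and in the other coalition $C'$. It stays if and only if $e/(|C|-1)\le e/|C'|$, that is, $|C|>|C'|$. This is the second rule.

For the last statement, consider an equilibrium of $I_k$. Anchors avoid the tail by Observation 3.2(i). So a coalition with a tail agent has at most $n_0$ members, and a reader in it pays at least $1/n_0$. Some other coalition contains at least $2W/k=2n_0^2$ padding anchors, and there the reader would pay at most $1/(2n_0)$. Thus readers avoid the tail as well, and so do $a$ and $b$ by Observation 3.2(ii). Now apply Lemma 3.3. ∎

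A reader sees only a sum over a prefix. The reduction forces all complete blocks of four agents to sum to zero, so that a prefix ending at the first agent of a block reveals that agent's choice.

*Proof of Theorem 3.6.* Membership in NP is clear. We reduce from Positive 1-in-3-SAT, which is NP-complete [9; 5, problem LO4]. The input is a list of triples $T_1,\dots,T_m$ of variables. The question is whether some assignment makes exactly one variable of every triple true.

We regard the triples as ordered. By adding rotated copies, we may assume that each variable $z$ is the first entry of some triple $T_{j(z)}$. By Lemmas 3.7 and 3.8, it suffices to construct a list instance that has an equilibrium exactly when such an assignment exists.

**Construction.** Let $K=3m+1$ and $Q=2mK+3m+1$. A *block* for $T_j$ consists of three readers, labeled in order by the variables of $T_j$, followed by one anchor.

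The list $L$ consists, in order, of:

1. blocks for $T_1,\dots,T_m$, in which each reader labeled $z$ has depth $4j(z)-1$;
2. for each $j\in[m]$, a group of $K$ readers of depth $4j+2$, called *checkers*;
3. $Q$ readers of depth $1$, called *opponents*;
4. $3m+2$ anchors, followed by the padding.

The list $R$ consists, in order, of:

1. a reader $y$ of depth $0$, followed by one anchor;
2. blocks for $T_1,\dots,T_m$, in which each reader labeled $z$ has depth $4j(z)-3$;
3. for each $j\in[m]$, a group of $K$ checkers of depth $4j$;
4. the padding.

Thus a reader labeled $z$ reads up to the first agent of block $j(z)$ of the opposite list, which is also labeled $z$. A checker of group $j$ reads up to the end of block $j$. The instance has polynomial size.

Suppose that $a,b$ are apart, anchors are at home, and the opponents obey Lemma 3.8. Every opponent $x$ then has $h(x)=h(y)$, so it is in the coalition not containing $y$. Let $\sigma=1$ if $y\in A$ and $\sigma=-1$ otherwise. Let $c\le2mK$ be the number of checkers in $B$. Let $\Gamma\in[-6m,6m]$ be the number of labeled readers in $A$ minus the number in $B$. Counting gives
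$$\begin{aligned}|A|-|B|&=(3m+1)+\sigma(1-Q)+(2mK-2c)+\Gamma\\&=1+(1-\sigma)(2mK+3m)-2c+\Gamma.\end{aligned}\tag{2}$$

**From an equilibrium to an assignment.** Since $s(y)=0$, agent $y$ is in the strictly larger coalition. If $y\in B$, then (2) gives $|A|-|B|\ge1$, a contradiction. Hence $y\in A$ and
$$0<|A|-|B|=1-2c+\Gamma.$$
By Lemma 3.8, the checkers of one group are all in the same coalition, so $K$ divides $c$. As $2K>1+6m$, it follows that $c=0$.

Let $P^L_j$ and $P^R_j$ be the sums of $h$ over the first $j$ blocks of $L$ and $R$. These sums are even. The first two agents of $R$ contribute $-1+1=0$ to every prefix containing both. Since $c=0$, the checkers in $L$ are at home and those in $R$ are not. Lemma 3.8 yields
$$P^L_j\le0\le P^R_j\qquad(0\le j\le m).\tag{3}$$

Every labeled reader has an odd, and hence non-zero, value of $s$. Thus all readers labeled $z$ in $L$ share a value $h=\alpha(z)$, and those in $R$ share a value $h=\beta(z)$. Moreover,
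$$\alpha(z)=\operatorname{sign}\bigl(P^R_{j(z)-1}+\beta(z)\bigr)\ge\beta(z)$$
by (3). Both lists carry the same labels in the same order, so $P^L_j\ge P^R_j$ for every $j$. Together with (3), this forces all these sums to be $0$.

Every block of $L$ therefore sums to $0$. Its anchor contributes $1$, so exactly one of its three labels has $\alpha(z)=1$. Setting these variables to true gives the required assignment.

**From an assignment to an equilibrium.** Put $a$ in $A$, put $b$ in $B$, and put all anchors at home. Put a labeled reader at home exactly when its variable is true. Put $y$ and all checkers in $A$, and all opponents in $B$.

Every block sums to $0$, and so do the first two agents of $R$. Hence $s(x)=h(x)$ for every labeled reader, and $s(x)=h(x)=-1$ for every opponent. Agent $y$ and the checkers have $s=0$. They are in the strictly larger coalition, because (2) with $\sigma=1$ and $c=\Gamma=0$ gives $|A|-|B|=1$. By Lemma 3.8, this is an equilibrium. ∎

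## Conclusion

For agents who are happy in isolation and average a non-decreasing function of the distance, agreement on that function suffices for a sorted jump equilibrium, whatever its shape. Private thresholds preserve this guarantee if they change no faster than the values. No larger Lipschitz constant does, and for nearly equal thresholds the existence question is NP-complete.

Our reduction uses many distinct thresholds and does not bound their Lipschitz constant. The complexity remains open for a constant number of thresholds and for a fixed $\gamma>1$. It is also open whether the mixed populations of Proposition 3.1 always have some unsorted equilibrium when they have no sorted one.

## References

[1] A. Aamand, J. Y. Chen, A. Liu, S. Silwal, P. Sukprasert, A. Vakilian, and F. Zhang. Constant Approximation for Individual Preference Stable Clustering. *NeurIPS*, 2023.

[2] S. Ahmadi, P. Awasthi, S. Khuller, M. Kleindessner, J. Morgenstern, P. Sukprasert, and A. Vakilian. Individual Preference Stability for Clustering. *ICML*, 197–246, 2022.

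[3] H. Aziz and R. Savani. Hedonic Games. In *Handbook of Computational Social Choice*, 356–376, 2016.

[4] M. de la Haye, P. Lenzner, F. Soheil, and M. Wunderlich. Metric Hedonic Games on the Line. arXiv:2602.05888, 2026.

[5] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[6] I. Milchtaich and E. Winter. Stability and Segregation in Group Formation. *Games and Economic Behavior* 38(2), 318–346, 2002.

[7] R. Mosenzon and A. Vakilian. Scalable Algorithms for Individual Preference Stable Clustering. arXiv:2403.10365, 2024.

[8] W. S. Robinson. A Method for Chronologically Ordering Archaeological Deposits. *American Antiquity* 16(4), 293–301, 1951.

[9] T. J. Schaefer. The Complexity of Satisfiability Problems. *STOC*, 216–226, 1978.

[10] A. Tarski. A Lattice-Theoretical Fixpoint Theorem and Its Applications. *Pacific Journal of Mathematics* 5(2), 285–309, 1955.

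## A Omitted Details from Section 2

**Proof of Proposition 2.8.** *Sufficiency.* Assume (1). Moves of left-most agents are block moves, so by Lemma 2.5 nobody ever leans right. It remains to show that if $y\in C_i$ leans left, then so does $x=\min C_i$.

Assume $y\ne x$ and put $h=d(x,y)$. Let $\rho\in[0,1]$ be the supremum of $0$ and all ratios $(f(r)-f(h))/f(r+h)$ with positive denominator. The definition of $\rho$ and (1) give, for all $r,s\ge0$,
$$f(r)\le f(h)+\rho f(r+h),\qquad f(s+h)\ge f(h)+\rho f(s).$$
The second inequality yields
$$\operatorname{cost}(y,C_{i-1})\ge f(h)+\rho\operatorname{cost}(x,C_{i-1}).$$

For $z\in C_i\setminus\{x,y\}$ we have $f(d(y,z))\le f(h)+\rho f(d(x,z))$. This follows from the first inequality if $z>y$, and from $d(y,z)\le h$ otherwise. The remaining term satisfies $f(d(y,x))\le f(h)+\rho f(d(x,y))$. Averaging gives
$$\operatorname{cost}(y,C_i)\le f(h)+\rho\operatorname{cost}(x,C_i).$$
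Hence $x$ leans left whenever $y$ does.

*Necessity.* Suppose that (1) fails for $r,s,h$. Then $f(s)>0$ and $f(r)>f(h)$. Also $f(r)>f(s+h)$, since otherwise
$$f(s)(f(r)-f(h))\le f(s+h)(f(r)-f(h))\le f(r)(f(s+h)-f(h)),$$
which implies (1). So there is a rational $q\in(0,1)$ with
$$\frac{f(s+h)-f(h)}{f(r)-f(h)}<q<\frac{f(s)}{f(r+h)}.$$

Take $k=2$. Place one agent at $-s$, $(1-q)N$ agents at $0$, one at $h$, and $qN$ at $h+r$, where $qN$ is an integer. The algorithm starts with the agent at $-s$ alone.

As $N$ grows, the cost of an agent at $0$ tends to $qf(r+h)<f(s)$. The cost of the agent at $h$ tends to $(1-q)f(h)+qf(r)>f(s+h)$. For large $N$, the algorithm thus stops at once, although the agent at $h$ wants to jump.

*Powers.* For $p\ge1$, we have $f(s)\le f(s+h)-f(h)$, which gives (1). For $p<1$, taking $s=h=1$ and $r\to\infty$ in (1) would give $1\le2^p-1$, which is false. ∎

**Nearest-neighbor costs.** Fix $q\in\mathbb N$, and let $\operatorname{cost}(x,A)$ be the mean of the $\min\{q,|A|\}$ smallest distances from $x$ to $A$. We show that Theorems 2.6 and 2.7 still hold.

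Conditions (C2) and (C3) are clear. The upper bound in (C1) holds because the cost of $A\cup B$ is at most the mean over the nearest neighbors in $A$ and those in $B$ taken together.

The lower bound in (C1) was used only in Lemma 2.3(a) and when adding $G$ in Lemma 2.4(b). Both steps follow instead from this fact: adding agents who are at least as distant as all present members cannot lower the cost. For Lemma 2.3(a), this is immediate. In Lemma 2.4(b), the members of $F$ left of $y$ are within distance $\theta$ of $y$, while $\operatorname{cost}(y,F)>\theta$. So the most distant member of $F$ lies to the right of $y$, and all of $G$ is at least as distant.

## B Omitted Details from Section 3

**Proof of Proposition 3.1.** If $g$ is a multiple of $f$, both induce the same preferences, and Theorem 2.6 applies.

Otherwise, there are $0<s<u<r<2s$ with
$$\frac{g(u)-g(s)}{g(r)-g(s)}\ne\frac{f(u)-f(s)}{f(r)-f(s)}.$$
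Indeed, if not, then $g$ is an affine function of $f$ on every such interval $[s,r]$. The coefficients agree on overlapping intervals, so $g=\alpha f+\beta$ on $(0,\infty)$. Continuity at $0$ then gives $\beta=0$.

After possibly exchanging $f$ and $g$, there is therefore a rational $q\in(0,1)$ with
$$(1-q)f(s)+qf(r)<f(u),\qquad(1-q)g(s)+qg(r)>g(u).\tag{4}$$
Take $k=2$. Place $qN$ agents at $-r$, $(1-q)N$ at $-s$, an agent $x$ at $-\delta$, an agent $y$ at $\delta$, and $N^2$ agents at $u$. Agent $x$ uses $g$, and all others use $f$. Choose $\delta\in(0,s)$ small, and then $N$ large with $qN$ integral. A sorted structure falls into one of three cases.

1. It is the grand coalition, or the left coalition contains an agent at $u$. Then this agent has positive cost and can jump to cost $0$.
2. The right coalition contains an agent at $-s$. This agent's cost tends to $f(s+u)$ as $N$ grows. It would pay at most $f(r-s)<f(s+u)$ on the left.
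3. All agents at $-r$ and $-s$ are on the left, and all agents at $u$ are on the right. By (4) and continuity, $y$ strictly prefers the left coalition and $x$ strictly prefers the right one, wherever the other is. Since $x<y$, a sorted structure cannot satisfy both.

So no sorted structure is an equilibrium. ∎

**Proof of Proposition 3.5.** Eight agents have threshold $10$ and values
$$-11,\,-8,\,-8,\,-3,\,0,\,1,\,1,\,11.$$
Call the agents at $-11$, $0$ and $11$ by the names $a$, $y$ and $b$. Two further agents have threshold $2$: agent $x$ at $-3$ and agent $z$ at $-1$.

Suppose that $\{A,B\}$ is an equilibrium with $a\in A$. The agents at $1$ have $a$ as their only enemy, so they are in $B$. They are the only friends of $b$, so $b\in B$. The three agents of threshold $10$ at $-8,-8,-3$ have $b$ as their only enemy, so they are in $A$.

Wherever $x$ and $y$ are, agent $z$ pays at least $3/6$ in $A$ and at most $1/3$ in $B$. Hence $z\in B$.

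Apart from $x$ and $y$, each coalition now has four members. Among them are three enemies of $x$ and one enemy of $y$. Thus $x$ pays $4/5$ with $y$ and $3/4$ without $y$, while $y$ pays $1/5$ with $x$ and $1/4$ without $x$. One of them can always improve, a contradiction. ∎
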